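# Noncoercive Equilibrium Problems with Nontrivial Recession Sets

Claude

*Autonomous unpublished manuscript*

### A Topological Existence Theorem in Infinite Dimensional Spaces

**Abstract.** Fakhar, Hajisharifi and Soltani proved that an equilibrium problem on an unbounded set is solvable if its truncations are solvable, a compactness condition $(K_\sigma)$ holds, and there is no nonzero recession direction. We show that this is the case of degree $-1$ of a cohomological existence theorem which assumes none of these three conditions. A solution exists whenever the set of limiting directions of approximate solutions differs cohomologically from the compactified sets of approximate solutions. In particular, a disconnected or symmetric set of directions can force solvability even when none of them is flat or retractive. We prove that the resulting conditions on the recession set are optimal, and we determine the feasible sets in reflexive spaces on which $(K_\sigma)$ is redundant. Applications concern nonconvex minimization and nonexpansive maps.

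## 1 Introduction

Given a nonempty subset $K$ of a real normed space $X$ and a bifunction $\psi:K\times K\to\mathbb R$, the equilibrium problem of Ky Fan [Fa] and Blum and Oettli [BO] is

$$(EP)\qquad \text{find } \bar x\in K \text{ such that } \psi(\bar x,y)\ge 0\quad \forall y\in K .$$

We write $S(\psi,K)$ for its solution set. When $K$ is unbounded, the usual method is to solve the problem on $K_n=\{x\in K:\|x\|\le n\}$ and to study the directions in which these solutions escape. The following theorem is of this kind. Its notation is recalled in Section 2.

**Theorem 1** ([FHS1, Theorem 2]). *Assume $(H_\sigma)$, and let $K$ be $\sigma$-closed. Suppose that $\psi$ satisfies $(K_\sigma)$, that every $S(\psi,K_n)$ is nonempty and $\sigma$-closed, and that $R^E_\sigma\subseteq\{0\}$. Then $S(\psi,K)\neq\emptyset$ and $(S(\psi,K))^\infty_\sigma=\{0\}$.*

Nonzero recession directions are admitted in several earlier results. For convex sets in finite dimensions, it suffices that the common recession cone be a subspace [Ro, Theorem 21.3]. More generally, one asks that escaping approximate solutions can be moved back along their limiting direction (retractivity), or otherwise replaced by shorter ones. See [BBGT, Au, Pe, BT, MM1] for minimization and [FB, IKS, CG] for equilibrium problems. Some of these replacement conditions are also necessary, but they concern the escaping sequences and cannot be read from the recession set. Recent asymptotic criteria include [FHS2, KTN, AL].

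We ask which recession sets force solvability when no retractivity is available. Our main result, Theorem 2, compares a compact set $\Sigma$ of limiting directions with the compactified sets of approximate solutions. It yields the following criteria.

| Sets of approximate solutions | A solution exists if $\Sigma$ is |
|---|---|
| nonempty | empty |
| connected | empty or disconnected |
| $\Sigma$ contracts in their compactifications | not cell-like |

The first row contains Theorem 1. By Theorem 3, no entry in the right column can be weakened. For star-shaped sets, the last row replaces $R=\{0\}$ by $R=-R$, where the recession cone $R$ need not be convex (Corollary 2). We also obtain the compactly supported cohomology of the solution set, a lower bound for its dimension, and information on its asymptotic cone.

The tools are classical. Our compactification is a version of the cosmic closure [RW, Chapter 3], and directions of nested families appear in [BT]. Intersections of contractible compacta were studied in [Hy]. The comparison between the cohomology of a space and of its boundary follows the pattern of [BM], and Theorem 2(iii) is a linking argument in the spirit of [Ra]. To our knowledge, the existence criteria in the last two rows are new.

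Section 2 fixes notation and collects the cited facts. Section 3 constructs $\Sigma$. Section 4 contains the main theorem, its corollaries and the converse results. Section 5 treats minimization.

## 2 Preliminaries

Throughout, $\sigma$ is a Hausdorff vector topology on $X$ coarser than the norm topology, as in [FHS2]. The closed unit ball is $B_X$, and "$\sigma$-compact" means compact for $\sigma$. Assumption $(H_\sigma)$ says that $B_X$ is sequentially $\sigma$-compact.

We call $(X,\sigma)$ a *standard pair* if $X$ is reflexive with its weak topology, or is the dual of a separable Banach space with its weak$^*$ topology. Closed balls are then $\sigma$-compact. Moreover, every point in the closure of a bounded subset of $(X,\sigma)\times\mathbb R$ is the limit of a sequence from that subset. This follows from the Eberlein–Šmulian theory in the first case and from metrizability in the second.

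For $A\subseteq X$ and $f:K\to\mathbb R$, put $[f\le\lambda]=\{x\in K:f(x)\le\lambda\}$ and

$$A^\infty_\sigma=\{u:\ \exists\, t_k\to+\infty,\ x_k\in A,\ x_k/t_k\xrightarrow{\sigma}u\},\qquad f^{\sigma g}(u)=\inf\{\lambda:u\in[f\le\lambda]^\infty_\sigma\}.$$

The function $f^{\sigma g}$ comes from [FHS1] and extends that of [HLM]. The recession set in Theorem 1 is

$$R^E_\sigma=\{u\in K^\infty_\sigma:\ (-\psi(\cdot,y))^{\sigma g}(u)\le0\ \ \forall y\in K\}.$$

Condition $(K_\sigma)$ requires that, for every unbounded sequence $x_n\in S(\psi,K_n)$, there be a subsequence $(x_{n_k})$, points $w_k\in K$ and $d\in K^\infty_\sigma\setminus\{0\}$ with $\psi(x_{n_k},\cdot)\le\psi(w_k,\cdot)$ on $K_{n_k}$ and $w_k/\|w_k\|\xrightarrow{\sigma}d$.

A sequence is *vanishing* if $\|x_k\|\to\infty$ and $x_k/\|x_k\|\xrightarrow{\sigma}0$. There are none in finite dimensions.

We use Čech cohomology with coefficients in $\mathbb Z_2$. Reduced groups are written $\tilde H^q$, with $\tilde H^{-1}(\emptyset)=\mathbb Z_2$ and $\tilde H^{-1}(Z)=0$ for $Z\ne\emptyset$. Besides homotopy invariance, we need the following facts about compact Hausdorff pairs $(Z,W)$. See [Sp, Chapter 6] for (T1)–(T3) and [Br, Chapter III, Section 7] for (T4).

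- **(T1)** The cohomology of the intersection of a downward directed family of compact pairs is the direct limit of their cohomologies.
- **(T2)** There are a natural isomorphism $H^q(Z,W)\cong H^q_c(Z\setminus W)$ and a natural exact sequence
$$\cdots\to\tilde H^q(Z)\to\tilde H^q(W)\xrightarrow{\delta}H^{q+1}(Z,W)\to\tilde H^{q+1}(Z)\to\cdots.$$
- **(T3)** $H^q(Z,W)=0$ if $q$ exceeds the covering dimension of $Z$. Also, $H^q(W)=0$ if $W$ is a proper closed subset of a closed connected $q$-manifold, $q\ge1$.
- **(T4)** (P. A. Smith) If $Z$ is *acyclic*, that is, $\tilde H^q(Z)=0$ for all $q\ge-1$, then every continuous involution of $Z$ has a fixed point.

A nonempty set $\Gamma\subseteq Z$ *contracts in* $Z$ if its inclusion is homotopic to a constant. A compact Hausdorff space is *cell-like* if it is nonempty and every continuous map from it to a compact polyhedron is homotopic to a constant. Cell-like spaces are acyclic, since every Čech class is pulled back from a finite nerve. A compact polyhedron is cell-like exactly when it is contractible.

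## 3 The Horizon of an Approximation Scheme

We first replace the truncated problems by a more flexible notion.

**Definition 1.** A *scheme* for $(EP)$ is a nonempty family $\mathcal A$ of nonempty subsets of $K$, directed downward by inclusion, such that

- **(A1)** for all $y\in K$ and $\varepsilon>0$, there is $A\in\mathcal A$ with $\psi(\cdot,y)\ge-\varepsilon$ on $A$;
- **(A2)** $\bigcap_{A\in\mathcal A}\mathrm{cl}^\sigma(A\cap rB_X)\subseteq S(\psi,K)$ for all $r>0$.

Its *recession set* is $R(\mathcal A)=\bigcap_{A\in\mathcal A}A^\infty_\sigma$. By (A1), $R(\mathcal A)\subseteq R^E_\sigma$.

For a nonempty finite set $Y\subseteq K$ and $\varepsilon>0$, let

$$F(Y,\varepsilon)=\{x\in K:\psi(x,y)\ge-\varepsilon\ \ \forall y\in Y\}.$$

Nonemptiness of these sets is necessary for solvability, and it follows from solvability of the truncated problems. If they are nonempty, $K$ is $\sigma$-closed and each $\psi(\cdot,y)$ is $\sigma$-upper semicontinuous ($\sigma$-usc), then they form a scheme $\mathcal F$. Its recession set is

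$$R(\mathcal F)=\Big\{u\in K^\infty_\sigma:\ \big(\max_{y\in Y}(-\psi(\cdot,y))\big)^{\sigma g}(u)\le0\ \text{ for all such } Y\Big\}.$$

**Definition 2.** Let $p$ be a norm-continuous seminorm on $X$. Put

$$j(x)=\frac{(x,1)}{1+p(x)},$$

and let $\hat A$ be the closure of $j(A)$ in $(X,\sigma)\times[0,1]$. We call $p$ a *gauge* for $\mathcal A$ if, for some $A_0\in\mathcal A$, the set $\hat A_0$ is compact and

$$\|x\|\le c\,(1+p(x))\quad\text{on } A_0\text{ for some } c>0. \tag{1}$$

We then keep only the members of $\mathcal A$ contained in $A_0$, and set

$$Z=\bigcap_{A\in\mathcal A}\hat A,\qquad \Sigma=\{u:(u,0)\in Z\},\qquad Z_+=\{(v,t)\in Z:t>0\}.$$

The compact set $\Sigma$, identified with $\Sigma\times\{0\}$, is the *horizon*. We also put $\Sigma'=\Sigma\cap\mathrm{cl}\,Z_+$.

If $B_X$ is $\sigma$-compact, the norm is a gauge for every scheme. Vanishing sequences are then allowed, and they can only contribute the point $0$ to $\Sigma$.

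Part (iii) below is essentially the description of finitely well-positioned sets in [MM2]. We include its short proof.

**Proposition 1.** *Let $\mathcal A$ be a scheme with gauge $p$.*

*(i) The map $\pi(v,t)=v/t$ sends $Z_+$ into $S(\psi,K)$, and onto it if $\mathcal A=\mathcal F$. If $p$ is $\sigma$-continuous, $\pi$ is a homeomorphism of $Z_+$ onto its image.*

*(ii) For a standard pair, $\Sigma\subseteq R(\mathcal A)$ and $\Sigma'\subseteq(S(\psi,K))^\infty_\sigma$. If moreover $p$ is $\sigma$-continuous, then $\Sigma=\{u\in R(\mathcal A):p(u)=1\}$, and $(u,t)\mapsto tu$ is a homeomorphism of $\Sigma\times(0,\infty)$ onto $R(\mathcal A)\setminus\{0\}$.*

*(iii) For a standard pair, a set $A_0$ contains no vanishing sequence if and only if (1) holds for some $\sigma$-continuous seminorm. Such a seminorm is a gauge for every scheme containing $A_0$.*

*Proof.* (i) Let $(v,t)\in Z_+$ and $A\in\mathcal A$. Choose a net $x_i\in A$ with $j(x_i)\to(v,t)$. Then $x_i\xrightarrow{\sigma}v/t$, and eventually $\|x_i\|\le2c/t$ by (1). This bound does not depend on $A$, so (A2) gives $v/t\in S(\psi,K)$.

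Every solution lies in all members of $\mathcal F$, which gives surjectivity. If $p$ is $\sigma$-continuous, then $j$ is $\sigma$-continuous and $p(v)+t=1$ on $Z$. Hence $j\circ\pi$ is the identity on $Z_+$.

(ii) If $(u,0)\in\hat A$, some sequence $x_k\in A$ satisfies $j(x_k)\to(u,0)$. Taking $t_k=1+p(x_k)$ gives $u\in A^\infty_\sigma$. Similarly, if $(v_k,s_k)\in Z_+$ tends to $(u,0)$, the solutions $v_k/s_k$ show that $u\in(S(\psi,K))^\infty_\sigma$.

Let $p$ be $\sigma$-continuous, so that $p=1$ on $\Sigma$. Suppose that $x_k\in A$, $t_k\to\infty$ and $x_k/t_k\xrightarrow{\sigma}u\ne0$. By (1) and $\sigma$-lower semicontinuity of the norm, $\|u\|\le c\,p(u)$. Hence $p(u)>0$ and $j(x_k)\to(u/p(u),0)$. The remaining assertions follow.

(iii) If $A_0$ has no vanishing sequence, then $(0,0)$ is outside the closure of the bounded set $\{(x,1)/(1+\|x\|):x\in A_0\}$. So $p(v)+t\ge\delta$ on this set for some $\delta>0$ and some $\sigma$-continuous seminorm $p$. This gives (1). Conversely, dividing (1) by $\|x_k\|$ excludes vanishing sequences. Finally, (1) makes $j(A_0)$ bounded, so $\hat A_0$ is compact. ∎

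The next result gives ways of checking the topological hypotheses of Section 4.

**Proposition 2.** *Let $A\subseteq X$ be nonempty, and let $p$ be a norm-continuous seminorm.*

*(i) If $A$ is norm-connected, or if $A$ is $\sigma$-connected and $p$ is $\sigma$-continuous, then $\hat A$ is connected.*

*(ii) If $A$ is star-shaped and $p$ is $\sigma$-continuous, then $\hat A$ is contractible.*

*(iii) Let $\Gamma\subseteq\{p=1\}$ be nonempty and norm-compact. Suppose that a norm-continuous map $r:X\to A$ satisfies $\sup_{u\in\Gamma}\|r(tu)-tu\|=o(t)$ as $t\to\infty$. Then $\Gamma\times\{0\}$ lies in $\hat A$ and contracts in $\hat A$.*

*Proof.* (i) The set $\hat A$ is the closure of a continuous image of $A$.

(ii) Let $a$ be a star centre of $A$. For $(v,t)\in\hat A$ and $s\in[0,1]$, put

$$(v_s,t_s)=(1-s)(v,t)+s(a,1),\qquad h_s(v,t)=\frac{(v_s,t_s)}{p(v_s)+t_s}.$$

The denominator equals $1$ for $s=0$ and is at least $s$ otherwise, so $h$ is continuous. For $x\in A$, the point $h_s(j(x))$ belongs to $j([a,x])\subseteq j(A)$. Hence $h_s(\hat A)\subseteq\hat A$. Also, $h_0$ is the identity and $h_1$ is constant.

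(iii) As $t\to\infty$, $j(r(tu))\to(u,0)$ in norm, uniformly on $\Gamma$. Thus $(u,t)\mapsto j(r(tu))$ extends continuously to $\Gamma\times[0,\infty]$ with values in $\hat A$. It is constant at $t=0$. ∎

## 4 Existence Results

For a scheme with a gauge, the inclusions $\Sigma\subseteq\hat A$ induce homomorphisms

$$\rho^q:\ \varinjlim_{A\in\mathcal A}\tilde H^q(\hat A)\longrightarrow\tilde H^q(\Sigma),\qquad q\ge-1 .$$

The domain of $\rho^{-1}$ is zero. So $\rho^{-1}$ fails to be bijective exactly when $\Sigma=\emptyset$. We can now state the main result.

**Theorem 2.** *Let $\mathcal A$ be a scheme for $(EP)$ with gauge $p$.*

*(i) Some $\rho^q$, $q\ge-1$, fails to be bijective if and only if $H^*_c(Z_+)\ne0$. In that case $S(\psi,K)\ne\emptyset$.*

*(ii) If $\rho^q=0$, then both maps*
$$\delta:\tilde H^q(\Sigma)\to H^{q+1}_c(Z_+),\qquad \tilde H^q(\Sigma)\to\tilde H^q(\Sigma')$$
*are injective. If in addition $\tilde H^q(\Sigma)\neq0$ and $p$ is $\sigma$-continuous, then $S(\psi,K)$ contains a $\sigma$-compact set of covering dimension at least $q+1$. If every $\hat A$ is acyclic, then $\delta$ is bijective for every $q\ge-1$.*

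*(iii) Suppose that a nonempty closed set $\Gamma\subseteq\Sigma$ contracts in every $\hat A$. Suppose also that there is a continuous map $\varphi$ from $\Sigma$ to a compact polyhedron such that $\varphi|_\Gamma$ is not homotopic to a constant. Then $S(\psi,K)\ne\emptyset$.*

*Proof.* The sets $\hat A$ form a downward directed family of nonempty compact sets. Hence $Z$ is nonempty and compact, and (T1) identifies the domain of $\rho^q$ with $\tilde H^q(Z)$. Since $Z\setminus\Sigma=Z_+$, (T2) gives the exact sequence

$$\cdots\to\varinjlim\tilde H^q(\hat A)\xrightarrow{\rho^q}\tilde H^q(\Sigma)\xrightarrow{\delta}H^{q+1}_c(Z_+)\to\varinjlim\tilde H^{q+1}(\hat A)\xrightarrow{\rho^{q+1}}\cdots. \tag{2}$$

(i) By (2), all $\rho^q$ are bijective exactly when all groups $H^{q+1}_c(Z_+)$ vanish. If one of them is nonzero, then $Z_+\ne\emptyset$, and Proposition 1(i) provides a solution.

(ii) The statements about $\delta$ follow from (2). By (T2), the inclusion $(\mathrm{cl}\,Z_+,\Sigma')\subseteq(Z,\Sigma)$ induces isomorphisms of relative cohomology, because both pairs have complement $Z_+$. By naturality, $\delta$ factors through $\tilde H^q(\Sigma)\to\tilde H^q(\Sigma')$. This restriction map is therefore injective.

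Suppose also that $\tilde H^q(\Sigma)\ne0$. Then $H^{q+1}(Z,\Sigma)\ne0$. By (T1), $H^{q+1}(Z,N)\ne0$ for some closed neighbourhood $N$ of $\Sigma$ in $Z$. The set $D=\mathrm{cl}(Z\setminus N)$ is a compact subset of $Z_+$, and $H^{q+1}(D,D\cap N)\neq0$ by (T2). By (T3), $\dim D\ge q+1$. If $p$ is $\sigma$-continuous, $\pi$ embeds $D$ in $S(\psi,K)$.

(iii) Suppose that $S(\psi,K)=\emptyset$. Then $Z=\Sigma$ by Proposition 1(i). A compact polyhedron is a neighbourhood retract of a Euclidean space, so Tietze's theorem extends $\varphi$ to an open neighbourhood $U$ of $\Sigma$ in $\hat A_0$. The compact sets $\hat A\setminus U$ are directed downward and have empty intersection. Hence $\hat A\subseteq U$ for some $A$. Composing the contraction of $\Gamma$ in $\hat A$ with the extension makes $\varphi|_\Gamma$ homotopic to a constant, a contradiction. ∎

Part (iii) does not require exact knowledge of $\Sigma$. It suffices to define $\varphi$ on any set containing $\Sigma$.

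**Corollary 1.** *Let $\mathcal A$ be a scheme with a gauge. Each of the following conditions implies $S(\psi,K)\neq\emptyset$.*

*(i) $\Sigma=\emptyset$.*

*(ii) Every $\hat A$ is connected, and $\Sigma$ is disconnected.*

*(iii) $\Sigma$ contracts in every $\hat A$ and is not cell-like.*

*(iv) $\Sigma$ contracts in every $\hat A$, $\Sigma=-\Sigma$ and $0\notin\Sigma$.*

*Proof.* In cases (i) and (ii), respectively, $\rho^{-1}$ and $\rho^0$ are not surjective. Case (iii) is Theorem 2(iii) with $\Gamma=\Sigma$. In case (iv), $u\mapsto-u$ has no fixed point on $\Sigma$. By (T4), $\Sigma$ is not acyclic, so (iii) applies. ∎

**Remark 1** (Theorem 1 is contained in the case $q=-1$). Under the hypotheses of Theorem 1, choose $x_n\in S(\psi,K_n)$. If $(x_n)$ is bounded, put $w_k=x_k$ and $n_k=k$. Otherwise take $w_k$, $n_k$ and $d$ from $(K_\sigma)$. In both cases $\psi(w_k,\cdot)\ge0$ on $K_{n_k}$. Let $p$ be the norm. By $(H_\sigma)$, we may assume that $j(w_k)\to(v,t)$.

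The tails $A_m=\{w_k:k\ge m\}$ satisfy (A1). If $n_m\ge n\ge r$, then $A_m\cap rB_X$ lies in the $\sigma$-closed set $S(\psi,K_n)$. A point belonging to $S(\psi,K_n)$ for all $n\geq r$ is a solution, so (A2) holds.

Each $\hat A_m$ is a convergent sequence together with its limit. Thus $p$ is a gauge and $Z=\{(v,t)\}$. If $t=0$, then $\|w_k\|\to\infty$, and $v=d$ is a nonzero element of $R(\mathcal A)\subseteq R^E_\sigma$. This is excluded, so $\Sigma=\emptyset$ and Corollary 1(i) applies. The second conclusion of Theorem 1 follows from the evident inclusion $(S(\psi,K))^\infty_\sigma\subseteq R^E_\sigma$.

In the following example, both $(K_\sigma)$ and $R^E_\sigma\subseteq\{0\}$ can fail.

**Example 1.** In $\ell_2$ with the weak topology, let

$$L=\mathbb R_+e_1,\qquad D=\{x:x^1=0,\ 0\le x^i\le1\ \ \forall i\ge2\},\qquad K=(L\cup D)+B_X,$$

and put $d_k=e_2+\dots+e_{k+1}$. Let $\psi$ be weakly usc in its first argument, with norm-connected sets $F(Y,\varepsilon)$. Assume that for every $y\in K$,

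$$\liminf_k\psi(ke_1,y)\ge0,\qquad\liminf_k\psi(d_k,y)\ge0 .$$

Take the norm as gauge for $\mathcal F$. A sequence tending to infinity in $L+B_X$ has limiting direction $e_1$, while one in $D+B_X$ is vanishing. Hence $\Sigma=\{0,e_1\}$, and Corollary 1(ii) gives a solution. Note that $e_1\in R^E_\sigma$.

One such bifunction is $\psi(x,y)=\mathbf 1_D(x)-\mathrm{dist}(x,L\cup D)$. It violates $(K_\sigma)$: the choice $x_n=d_n$ forces $w_k\in D$, whereas $K^\infty_\sigma=L$.

We next state the result in terms of $\psi$ alone. The equivalence in (ii) is a counterpart, for connected level sets, of the quasi-concave result [FHS1, Corollary 3].

**Corollary 2.** *Let $(X,\sigma)$ be a standard pair, $K$ be $\sigma$-closed, and each $\psi(\cdot,y)$ be $\sigma$-usc. Assume that all $F(Y,\varepsilon)$ are nonempty and that one of them contains no vanishing sequence. Write $S=S(\psi,K)$, $R=R(\mathcal F)$ and $\Sigma=R\cap\{p=1\}$, where $p$ is a $\sigma$-continuous gauge. All these sets carry the topology $\sigma$.*

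*(i) If $R=\{0\}$, then $S$ is nonempty and $\sigma$-compact.*

*(ii) Let all $F(Y,\varepsilon)$ be connected. Then $S$ is nonempty and bounded if and only if $R=\{0\}$. If $R\setminus\{0\}$ is disconnected, then $S\ne\emptyset$ and $S^\infty_\sigma$ meets every component of $R\setminus\{0\}$.*

*(iii) Let all $F(Y,\varepsilon)$ be star-shaped, with centres that may depend on $Y$ and $\varepsilon$. Then*
$$H^{q+1}_c(S)\cong\tilde H^q(\Sigma)\qquad(q\ge-1).$$
*Moreover, $S\ne\emptyset$ whenever $\Sigma$ is not cell-like, and in particular whenever $R=-R$. If $\Sigma$ is a nonempty closed $q$-manifold with $q\ge1$, then $S^\infty_\sigma=R$ and $S$ contains a compact set of dimension at least $q+1$.*

*Proof.* By Proposition 1, the gauge exists, $\Sigma$ is the horizon, and $j$ is a homeomorphism of $S$ onto $Z_+$.

(i) Here $Z_+=Z$, which is nonempty and compact.

(ii) By Proposition 2(i), $Z$ is a directed intersection of continua, hence connected. If $S$ is nonempty and bounded, it is compact. Then $Z_+$ is nonempty, open and closed in $Z$, so $\Sigma=\emptyset$ and $R=\{0\}$. The converse is (i).

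Let $\Sigma$ be disconnected. Since $\rho^0=0$, Theorem 2 shows that $S\ne\emptyset$ and that $\tilde H^0(\Sigma)\to\tilde H^0(\Sigma')$ is injective. In particular $\Sigma'\ne\emptyset$. If a component of the compact space $\Sigma$ missed $\Sigma'$, so would some open and closed set containing it. The indicator of that set would be a nonzero class in the kernel. Hence $\Sigma'$ meets every component, and Proposition 1(ii) finishes the proof.

(iii) By Proposition 2(ii), the compactified sets are contractible. The formula and the dimension bound follow from Theorem 2(ii), and existence follows from Corollary 1. If $\Sigma$ is a closed $q$-manifold, the top class of each component restricts nontrivially to $\Sigma'$. By (T3), $\Sigma'=\Sigma$. Hence $R\subseteq S^\infty_\sigma$, and the reverse inclusion is clear. ∎

**Example 2.** On $K=\ell_2$ with the weak topology, put

$$f_0(x)=|(x^1)^2+(x^2)^2-(x^3)^2|+\sum_{i\ge4}(x^i)^2 .$$

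Let $f$ be any weakly lower semicontinuous function with $f_0(x)\le f(x)\le f_0(x)+\eta(x^3)$, where $\eta(s)\to0$ as $|s|\to\infty$. Take $\psi(x,y)=f(y)-f(x)$.

Then $\inf f=0$, and $R^E_\sigma=R(\mathcal F)$ is the nonconvex cone $\{f_0=0\}$. On $[f\le\lambda]$ we have $\|x\|^2\le2(x^3)^2+\lambda$. So $p(x)=|x^3|$ is a gauge, and $\Sigma$ consists of two circles.

If the sets $[f\le\lambda]$, $\lambda>0$, are connected, Corollary 2 gives a solution. If they are star-shaped, the solution set contains a compact set of dimension at least $2$, and its asymptotic cone is all of $\{f_0=0\}$. Some topological hypothesis is needed, since $f_0(x)+e^{-(x^3)^2}$ has no minimizer.

No nonzero recession direction is retractive here. For $u=e_1+e_3$, take $x_k=k(\cos\theta_k\,e_1+\sin\theta_k\,e_2+e_3)$ with $\theta_k=k^{-1/4}$. Then $f(x_k)\to0$ and $x_k/k\to u$, but

$$f(x_k-su)\ge2sk(1-\cos\theta_k)\to+\infty\qquad\text{for every } s>0 .$$

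The other directions follow by the symmetries of $f_0$.

We now show that the conditions on $\Sigma$ in Corollary 1(i)–(iii) are optimal, even for minimization problems.

**Theorem 3.** *Let $X$ be the dual of a separable Banach space, with the weak$^*$ topology $\sigma$. Let $C\ne\{0\}$ be a nonempty $\sigma$-closed cone without vanishing sequences. Then there are a $\sigma$-closed cone $K$ without vanishing sequences and a $\sigma$-continuous $f:K\to(0,1]$ such that $\psi(x,y)=f(y)-f(x)$ satisfies*

$$R^E_\sigma=R(\mathcal F)=C,\qquad S(\psi,K)=\emptyset .$$

*All hypotheses of Theorem 1 other than $R^E_\sigma\subseteq\{0\}$ hold. Moreover, for a $\sigma$-continuous gauge $p$ and $\Sigma=C\cap\{p=1\}$:*

*(i) if $\Sigma$ is connected, every member of $\mathcal F$ is $\sigma$-connected;*

*(ii) if $\Sigma$ is cell-like, it contracts in $\hat F$ for every $F\in\mathcal F$.*

*Proof.* By Proposition 1(iii) and homogeneity, there is a $\sigma$-continuous linear surjection $P:X\to\mathbb R^m$ with $\|u\|\le c|Pu|$ on $C$. Put $p(x)=|Px|$, using the Euclidean norm. By means of a linear right inverse of $P$, identify $X$ with $\mathbb R^m\times\ker P$. For a sufficiently large closed ball $B\subseteq\ker P$ centred at $0$, the compact set $\Sigma$ lies in $M=\mathbb S^{m-1}\times B$.

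Let $(e_i)$ be dense in the unit ball of the predual. Let $d$ be the metric of the norm

$$(a,b)\mapsto\max\Big\{|a|,\ \sum_i2^{-i}|\langle b,e_i\rangle|\Big\}.$$

It induces $\sigma$ on bounded sets. The cone $K=\mathbb R_+M$ is $\sigma$-closed and satisfies (1). Define $f(0)=1$ and

$$f(tu)=\min\big\{1,\ \max\{d(u,\Sigma),\,1/t\}\big\}\qquad(t>0,\ u\in M).$$

This function is $\sigma$-continuous and positive, and $\inf f=0$. Hence $S(\psi,K)=\emptyset$, while each $S(\psi,K_n)$ is nonempty and compact. Since $K$ has no vanishing sequence, $(K_\sigma)$ holds with $w_k=x_{n_k}$.

The members of $\mathcal F$ are $K$ and the sets

$$[f\le\lambda]=\{tu:t\ge1/\lambda,\ u\in U_\lambda\},\qquad U_\lambda=\{u\in M:d(u,\Sigma)\le\lambda\},\quad0<\lambda<1 .$$

The compactification of $[f\le\lambda]$ meets $X\times\{0\}$ in $U_\lambda\times\{0\}$. So the horizon is $\Sigma$, and $R^E_\sigma=R(\mathcal F)=C$. The member $K$ is star-shaped, so only $0<\lambda<1$ matters in (i) and (ii).

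(i) A closed $d$-ball of radius $\lambda$ in $M$ is the product of a connected spherical cap and a convex set. The set $U_\lambda$ is a union of such balls centred on $\Sigma$. Hence $U_\lambda$ is connected, and so is $[f\le\lambda]$.

(ii) Cover $\Sigma$ by its intersections with finitely many open $d$-balls of radius $\lambda/2$, centred at points $u_i\in\Sigma$. Let $N$ be the nerve of this cover, and let $\varphi=(\varphi_i):\Sigma\to N$ be given by a subordinate partition of unity.

Put $\nu(a,b)=(a/|a|,b)$. If $u\in\Sigma$, $z\in\mathbb R^m\times B$ and $d(z,u)\le\lambda/2$, then $\nu(z)$ is defined and $d(\nu(z),u)\le\lambda$. Consequently $g(\alpha)=\nu(\sum_i\alpha_iu_i)$ maps $N$ continuously into $U_\lambda$, and

$$(u,s)\mapsto\nu\Big((1-s)u+s\sum_i\varphi_i(u)u_i\Big)$$

is a homotopy in $U_\lambda$ from the inclusion of $\Sigma$ to $g\circ\varphi$. Since $\Sigma$ is cell-like, $\varphi$ is homotopic to a constant. Thus $\Sigma$ contracts in $U_\lambda$. ∎

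It remains to decide when $(K_\sigma)$ can simply be deleted from Theorem 1. Related questions for convex sets are studied in [AET, MM2].

**Proposition 3.** *Let $X$ be reflexive, $\sigma$ be the weak topology, and $K$ be weakly closed with $K_1\neq\emptyset$. Theorem 1 holds without $(K_\sigma)$ for every $\psi$ on $K\times K$ if and only if $K$ contains no vanishing sequence. Otherwise it already fails for $\psi(x,y)=f(y)-f(x)$ with some convex Lipschitz function $f$ on $X$.*

*Proof.* If there is no vanishing sequence, $(K_\sigma)$ holds automatically.

Suppose that $(x_k)\subseteq K$ is vanishing. Choose $a\notin K$ if $K\ne X$, and $a=0$ otherwise. The sequence $z_k=x_k-a$ is vanishing. By the Bessaga–Pełczyński principle, a normalized weakly null sequence has a basic subsequence [AK, Section 1.5]. So we may assume that $(z_k)$ is basic. Put

$$V_m=\overline{\mathrm{span}}\{z_k:k\ge m\},\qquad c_m=\frac{2^{-m}}{1+\sum_{k<m}\|z_k\|},\qquad N(x)=\sum_{m\ge1}c_m\,\mathrm{dist}(x,V_m).$$

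Since $\bigcap_mV_m=\{0\}$, $N$ is a continuous norm. Also $N(z_k)\le2^{-k}$.

If $K\ne X$, let $f(x)=N(x-a)$. This function is positive on $K$ and has infimum $0$ there.

If $K=X$, let $s_m=\sum_{k<m}z_k$ and $f(x)=\sum_mc_m\,\mathrm{dist}(x-s_m,V_m)$. Then $f(s_n)\le2^{-n}$. A zero of $f$ would lie in $V_1$ and have every basis coefficient equal to $1$. This is impossible because $\|z_k\|\to\infty$.

In both cases $S(\psi,K)=\emptyset$, while every $S(\psi,K_n)$ is nonempty and weakly compact. Finally, $f-N$ is bounded and $N$ is a weakly lower semicontinuous norm. Hence $[f\le\lambda]^\infty_\sigma\subseteq\{0\}$ for all $\lambda$, and $R^E_\sigma\subseteq\{0\}$. ∎

## 5 Application in Optimization

For $f:K\to\mathbb R$, consider

$$(MP)\qquad\text{minimize } f(x)\ \text{ over } x\in K,$$

which is $(EP)$ for $\psi(x,y)=f(y)-f(x)$. Put $m=\inf_Kf\in[-\infty,\infty)$ and

$$R_f=\{u:f^{\sigma g}(u)=m\}=\bigcap_{\lambda>m}[f\le\lambda]^\infty_\sigma .$$

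The existence theorems [HLM, Theorem 4.1] and [FHS1, Theorem 3] assume $R_f=\{0\}$. The next theorem allows other cones. Its case (iv) uses the asymptotic well-behaviour of [AC] without convexity, and its first alternative is of mountain pass type.

**Theorem 4.** *Let $(X,\sigma)$ be a standard pair. Suppose that $f$ attains its infimum on every nonempty $K_n$, and that some $[f\le\lambda_0]$ with $\lambda_0>m$ contains no vanishing sequence. Let $p$ be a $\sigma$-continuous seminorm satisfying (1) on this set, and let $\Sigma=R_f\cap\{p=1\}$. Then $(MP)$ has a solution in each of the following cases.*

*(i) $R_f=\{0\}$.*

*(ii) The sets $[f\le\lambda]$, $\lambda>m$, are $\sigma$-connected, and $\Sigma$ is disconnected.*

*(iii) These sets are star-shaped, and $\Sigma$ is not cell-like (for instance, $R_f=-R_f$).*

*(iv) $K=X$, $f$ is $C^1$ and bounded below, and $\|f'(x_k)\|\to0$ implies $f(x_k)\to m$. In addition, either $\Sigma$ is disconnected, or $\Sigma$ is norm-compact and not cell-like with $\sup_{u\in\Sigma}f(tu)=o(t)$ as $t\to\infty$.*

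*Proof.* Suppose that there is no minimizer. Then $\min_{K_n}f>m$ whenever $K_n\ne\emptyset$, so each ball misses some $[f\le\lambda]$ with $\lambda>m$. These sublevel sets therefore form a scheme, the intersections in (A2) being empty. By Proposition 1, its horizon is $\Sigma$. Cases (i)–(iii) now contradict Corollary 1, in view of Proposition 2.

In case (iv), we may assume $\Sigma\neq\emptyset$. Fix $\lambda>m$. There is $\delta>0$ with $\|f'\|\ge\delta$ on $\{f\ge\lambda\}$. The pseudo-gradient construction [Ra, Appendix A] gives a locally Lipschitz field $V$ on $X$ such that

$$\|V\|\le1,\qquad\langle f',V\rangle\ge0\ \text{ on } X,\qquad\langle f',V\rangle\ge\delta/2\ \text{ on }\{f\ge\lambda\}.$$

Let $\eta$ be the global flow of $-V$, and put

$$r(x)=\eta\big(2(f(x)-m)/\delta,\ x\big).$$

If $f(r(x))>\lambda$, then $f$ would have decreased by at least $f(x)-m$ along the trajectory, which is absurd. Thus $r$ maps $X$ continuously into $[f\le\lambda]$, and $\|r(x)-x\|\le2(f(x)-m)/\delta$.

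The flow joins each point of $[f\le\lambda]$, within that set, to the connected set $r(X)$. Hence $[f\le\lambda]$ is connected, which settles the first alternative. Under the second, Proposition 2(iii) applies with $\Gamma=\Sigma$, and Corollary 1(iii) gives the contradiction. ∎

We finish with a nonconvex class for which the hypotheses on the approximate solutions hold automatically. Let $T$ be a nonexpansive self-map of a finite dimensional normed space $X$, and let $f(x)=\|x-Tx\|$. Shapley operators with the supremum norm are examples. Nonempty bounded fixed point sets are characterized in [LLN], while the next result also detects unbounded ones. The connectedness of approximate fixed point sets used in the proof goes back to Bruck; see [GK].

**Corollary 3.** *Suppose that $\inf f=0$. Let $\Sigma_T$ be the set of limits of $x_k/\|x_k\|$ with $\|x_k\|\to\infty$ and $f(x_k)\to0$. If $\Sigma_T$ is empty or disconnected, then $T$ has a fixed point. If $T$ is semialgebraic, it suffices that $\Sigma_T$ be not contractible.*

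*Proof.* The sets $A_\varepsilon=[f\le\varepsilon]$ form a scheme. With the norm as gauge, its horizon is $\Sigma_T$.

For $\lambda\ge0$, let $J_\lambda z$ be the unique solution of $x+\lambda(x-Tx)=z$. By the contraction principle, it is continuous in $(\lambda,z)$ and nonexpansive in $z$. Since $w=J_\lambda(w+\lambda(w-Tw))$, we have

$$\lambda f(J_\lambda z)=\|z-J_\lambda z\|\le2\|z-w\|+\lambda f(w)\qquad(w,z\in X). \tag{3}$$

Fix $w_0\in A_{\varepsilon/2}$, and put $\lambda(z)=1+4\|z-w_0\|/\varepsilon$ and $r(z)=J_{\lambda(z)}z$. By (3) with $w=w_0$, the continuous map $r$ takes values in $A_\varepsilon$. By (3) with $w=z$, the path $\lambda\mapsto J_\lambda z$ joins each $z\in A_\varepsilon$ to $r(z)$ within $A_\varepsilon$. Hence $A_\varepsilon$ is connected, and Corollary 1(i)–(ii) gives the first assertion.

Now let $T$ be semialgebraic and $\Sigma_T\neq\emptyset$. With $|\cdot|$ a Euclidean norm, consider the semialgebraic set

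$$G=\{(x/|x|,\ 1/|x|,\ |x-Tx|):x\ne0\}.$$

The set $\Sigma_T$ is radially homeomorphic to $\{v:(v,0,0)\in\mathrm{cl}\,G\}$. By semialgebraic triangulation [BCR, Theorem 9.2.1], it is homeomorphic to a compact polyhedron. If it is not contractible, it is therefore not cell-like.

Let $u\in\Sigma_T$. The curve selection lemma [BCR, Theorem 2.5.5], applied to $G$, gives a continuous curve tending to infinity in direction $u$ along which $f\to0$. The norm takes every sufficiently large value on this curve. Hence

$$\phi_t(u):=\inf_{w\in X}\big(\|u-w/t\|+f(w)\big)\to0\qquad(t\to\infty).$$

The functions $\phi_t$ are $1$-Lipschitz, so the convergence is uniform on $\Sigma_T$. Choose $c\ge2$ with $\lambda(tu)\le ct$ for all $t\ge1$ and $u\in\Sigma_T$. Then (3) gives $\|r(tu)-tu\|\le ct\,\phi_t(u)$. By Proposition 2(iii), $\Sigma_T$ contracts in $\hat A_\varepsilon$, and Corollary 1(iii) applies. ∎

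**Example 3.** On $(\mathbb R^2,\|\cdot\|_\infty)$, let $T_0(a,b)=(|b|,b)$. Let $T$ be any nonexpansive map with $\|Tx-T_0x\|\to0$ as $\|x\|\to\infty$. Then $\inf f=0$ and $\Sigma_T=\{(1,1),(1,-1)\}$, so $T$ has a fixed point. The recession set here is a union of two rays whose convex hull contains no line, so neither the condition $R=\{0\}$ nor the subspace condition holds.
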